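# Estimating the number of offenders from arrest records in presence of undetected crimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Police records and victimization surveys together give the likelihood that an offense ends in arrest. They do not say how many people offend, or how likely an offender is to be arrested. We determine how accurately the number of offenders can be estimated from linked arrest histories, with no model for how offenses are distributed among people. Each offense leads to arrest with its own known probability $q$, independently across incidents. With known probability $\rho$ the arrest leaves later offending unchanged. Otherwise it leads to custody, whose effects on that person are arbitrary.

We attach an explicit exponent $\omega_j=\omega(q_j,\rho_j)\in(0,1]$ to each of the $N$ offenses and define $\Psi$ by $\sum_j\Psi^{-2/(2-\omega_j)}=1$. For single-offender incidents, an explicit weighting of the arrestees has root mean squared error at most $3\Psi$. This is minimax optimal up to a logarithmic factor, provided that $q$, $1-q$ and $\rho$ are bounded away from zero and the order of offenses is seen only through the arrest histories. For a fixed common $(q,\rho)$, the exact order of the minimax error is $\sqrt N$ if $q(1+\sqrt\rho)\ge1$, and $N^{1-\omega/2}(\log N)^{-(3-\omega)/2}$ otherwise. The case $\rho=1$ closes the logarithmic gap in the distinct elements problem under Bernoulli sampling. The upper bound in terms of $\Psi$ extends to co-offending and to probabilities known only approximately.

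## 1. Introduction

Research on criminal careers separates the number of people who offend from the frequency with which they do so (Blumstein et al., 1986). The distinction matters for racial disparities, for incapacitation, and for the use of rearrest as a measure of reoffending. Neither quantity can be read from arrest records, because people who are never arrested leave none.

Fogliato et al. (2023) combine police data with a victimization survey to estimate the likelihood that an offense with given characteristics results in arrest. For violent offenses it is about one in five. This does not determine the likelihood of arrest per person. If 1,000 such offenses are committed by 1,000 people, about 20% of the offenders are arrested. If they are spread evenly over 100 people, about 89% are. Two groups can thus face the same risk per offense and very different risks per person.

In this paper we ask what is needed to pass from offenses to people. We suppose that the per-offense probabilities are available and that arrests of the same person can be linked. Three obstacles remain:

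- offending frequency varies across people in an unknown way;
- the probability of arrest varies across offenses;
- an arrest can lead to custody, which changes the behavior being measured.

We give an estimator that handles all three, under the assumption that arrests without custody do not alter offending. For every list of probabilities satisfying a positivity condition, its worst-case error is optimal up to a logarithmic factor (Theorem 1). When the probabilities are equal, we find the minimax error up to a constant (Theorem 2). Both optimality statements concern single-offender incidents and the records described in Section 3. Errors in the per-offense probabilities enter only linearly, provided that upper bounds on them are used (Proposition 1).

Section 2 reviews earlier work, and Section 3 describes the data and assumptions. Section 4 constructs the estimator, and Section 5 states the results. Sections 6 and 7 discuss limitations and open questions. All proofs are in the Appendix.

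## 2. Related work

Blumstein and Cohen (1979) used arrest probabilities to estimate offending rates among arrestees. The size of an offender population is commonly estimated by fitting a truncated count model to arrest histories (van der Heijden et al., 2003; Böhning and van der Heijden, 2009). Without such a model, heterogeneity prevents identification or finite upper confidence limits (Link, 2003; Mao and Lindsay, 2007). Johndrow, Lum and Manrique-Vallier (2016) respond by changing the target to an observable population. Zilka et al. (2023) assign undetected crimes to individuals by a chosen allocation rule. Our guarantees hold for every allocation.

With equal probabilities and no custody, our problem is that of estimating the number of classes in a finite population (Goodman, 1949), also called the distinct elements problem. The closest result is due to Polyanskiy and Wu (2019). They show that the minimax error is $N^{1-\omega/2}$ up to logarithmic factors, with $\omega=\min\{1,q/(1-q)\}$. Their work builds on lossy population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). From this literature we take two ideas: extrapolating a generating function from a disc, and building least favorable priors from the coefficients of a bounded analytic function.

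With custody, different offenses give different discs, and these can be disjoint. There is then no common point at which to evaluate the generating function. We instead move the offenses through their own discs along one analytic curve. This device is suggested by the product property of relative extremal functions (Edigarian and Poletsky, 1997), although we do not use that theorem. To our knowledge, the exponent under custody, the characterization for arbitrary lists, and the exact logarithmic factor are new.

## 3. Data

A person's *career* is the ordered sequence of offenses that the person would commit during the study period if never taken into custody. Label the offenses in all careers by $1,\dots,N$. The *configuration* $\mathcal C$ is the partition of these labels into nonempty ordered careers. It is fixed, unknown and unrestricted.

Our target is the number $S$ of careers. The first offense of a career is always committed, so $S$ is the number of people who actually offend. The share of offenders who are arrested is the observed number of arrestees divided by $S$.

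Offense $j$ has an outcome $O_j$, equal to $0$ for no arrest, $1$ for arrest and release, and $2$ for arrest and custody. We make three assumptions.

**A.1** The three outcomes have probabilities $1-q_j$, $q_j\rho_j$ and $q_j(1-\rho_j)$, for known $q_j\in(0,1)$ and $\rho_j\in(0,1]$.

**A.2** Offenses are grouped into incidents. An incident contains at most $K$ offenses, all by different people. The outcomes of different incidents are independent.

**A.3** Each person follows their career until their first custody. Their *record* lists, in order and with outcomes, the offenses with $O_j\neq0$, up to and including the first with $O_j=2$. We observe the nonempty records.

In A.1, $q_j$ is the quantity estimated by Fogliato et al. (2023), evaluated at the characteristics of offense $j$. A.2 permits any dependence among the arrests of co-offenders. In A.3, "release" means a recorded contact that does not change later offending, and "custody" covers every other contact.

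Nothing is assumed about a person after custody, so incapacitation, deterrence and criminogenic effects are all allowed. Our estimator ignores that period. Observing it would not help in the worst case, since custody may simply end the career.

For $K=1$, define the minimax error
$$\mathcal R=\inf_{\hat S}\ \max_{\mathcal C}\ \{\mathbb E(\hat S-S)^2\}^{1/2}.$$
The estimator may use the records, $N$, and the full list of pairs $(q_j,\rho_j)$.

## 4. Methods

### 4.1 The exponent of an offense

For each pair $(q,\rho)$ we define an exponent $\omega$ and a function $\zeta$ of a complex variable. If $q(1+\sqrt\rho)\ge1$, let $\omega=1$ and $\zeta\equiv0$. Otherwise put
$$u=\frac{q(1+\sqrt\rho)}{2-q(1+\sqrt\rho)},\qquad v=\frac{q(1-\sqrt\rho)}{2-q(1-\sqrt\rho)},\qquad \lambda=\operatorname{artanh}\sqrt{uv},$$
so that $0\le v<u<1$, and let
$$\omega=\frac{\operatorname{artanh}\sqrt{uv}}{\operatorname{artanh}\sqrt{v/u}}<1,\qquad \zeta(s)=\frac{\sinh(\lambda(s-1))}{\sinh(\lambda(s+1))}.\tag{1}$$
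At $\rho=1$ we have $\lambda=0$ and take limits, which gives $\omega=q/(1-q)$ and $\zeta(s)=(s-1)/(s+1)$.

Write $\omega_j,\zeta_j$ for the values at $(q_j,\rho_j)$, and set
$$w_j(s)=\frac{\zeta_j(s)-(1-q_j)}{q_j\rho_j}.$$
The difficulty of the whole list is measured by the unique solution $\Psi$ of
$$\sum_{j=1}^N\Psi^{-2/(2-\omega_j)}=1.\tag{2}$$
It satisfies $\sqrt N\le\Psi\le N$, and it equals $N^{1-\omega/2}$ when all exponents equal $\omega$.

### 4.2 Weighting the arrestees

For $0<\alpha<1$, define
$$H_\alpha(dt)=\frac{\sin\pi\alpha}{2(\cosh\pi t+\cos\pi\alpha)}\,dt,\qquad t\in\mathbb R.$$
This measure has mass $\alpha$. Let $H_1$ be the unit mass at $0$, and let $H_0=0$.

Divide the offenses into classes $1,\dots,L$. Choose numbers $0<\alpha_1\le\dots\le\alpha_L$, with $\alpha_l\le\omega_j$ for every $j$ in class $l$, and numbers $\delta_l\in(0,1]$.

**Algorithm 1. Estimation of the number of offenders**

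1. For each nonempty record, find its *class* $l$, the smallest class among its offenses.
2. If the record ends in custody, give it weight $V=1$. Otherwise give it weight
$$V=1-\int\delta_l^{\,\alpha_l-1-it}\prod_{j\in\text{record}}w_j\Big(\frac{1+it}{\alpha_l}\Big)\,H_{\alpha_l}(dt).$$
3. Return the sum $\hat S$ of the weights.

The weights are real by conjugate symmetry, and each requires one integral in one variable. We use two choices of the tuning constants.

- **List tuning.** Each offense is its own class, in increasing order of $\omega_j$. Take $\alpha_j=\omega_j$ and $\delta_j=\Psi^{-1/(2-\omega_j)}$.
- **Cohort tuning.** Suppose that $S\le n$, as in a recidivism study of $n$ people. Use one class, any $0<\alpha\le\min_j\omega_j$, and $\delta=n^{-1/2}$. This requires neither $N$ nor a bound on career length.

The construction has a simple reading. Multiply over a career the factors $1$, $w_j(s)$ and $0$, for no arrest, release and custody. The product can be computed from the record, and its mean is $\prod_j\zeta_j(s)$. At $s=1$ this mean vanishes for every nonempty career, which is what counting requires. The variance, however, is controlled only for $\operatorname{Re}s\ge1/\omega_j$. Step 2 extrapolates from that region to $s=1$.

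## 5. Results

### 5.1 Arbitrary arrest and custody probabilities

**Theorem 1.** *Assume A.1–A.3.*

*(a) With list tuning, for every configuration,*
$$|\mathbb E\hat S-S|\le2\Psi,\qquad \operatorname{Var}(\hat S)\le4K\Psi^2.$$
*With cohort tuning, the same bounds hold with $n^{1-\alpha/2}$ in place of $\Psi$.*

*(b) Let $K=1$ and $N\ge3$. Suppose that $\varepsilon\le q_j\le1-\varepsilon$ and $\rho_j\ge\varepsilon$ for all $j$, where $\varepsilon>0$. Then, for some $c>0$ depending only on $\varepsilon$,*
$$\frac{c\,\Psi}{(\log N)^{7/2}}\le\mathcal R\le3\Psi.$$

Part (b) holds for each list separately. A few offenses with low arrest probability therefore need not determine the error. Their influence is given by their terms in (2).

The proof of (a) also applies to any fixed subset of people. Summing the same weights over the arrestees of one racial group estimates the number of offenders in that group, with the same bounds.

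### 5.2 The exact rate for equal probabilities

**Theorem 2.** *Assume A.1–A.3 with $K=1$, and let $(q_j,\rho_j)=(q,\rho)$ for all $j$. For $N\ge3$, up to constants depending only on $(q,\rho)$,*
$$\mathcal R\asymp\begin{cases}\sqrt N,& q(1+\sqrt\rho)\ge1,\\[3pt] N^{1-\omega/2}\,(\log N)^{-(3-\omega)/2},& q(1+\sqrt\rho)<1.\end{cases}$$

Custody thus moves the threshold for root-$N$ estimation from $q=1/2$ to $q=1/(1+\sqrt\rho)$. Below the threshold, the rate is attained by changing the kernel in Algorithm 1, as in equation (5) of the Appendix.

### 5.3 Inexact probabilities

The probabilities $q_j$ are estimated in practice, and they may differ among people who commit similar offenses. Extrapolation might be expected to magnify such errors. It does not when the working values are upper bounds.

**Proposition 1.** *Run Algorithm 1 with working values $(q_j,\rho_j)$. Suppose that A.1–A.3 hold with unknown true values $q_j^\circ\le q_j$ and $\rho_j^\circ\le\rho_j$, and that $q_j^\circ\rho_j^\circ\ge\kappa q_j\rho_j$ for some $\kappa>0$. Then Theorem 1(a) holds with $S$ replaced by a nonrandom number $S^\circ\in[\kappa S,S]$.*

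Under list tuning, Chebyshev's inequality gives the interval
$$\big[\hat S-\Delta,\ (\hat S+\Delta)/\kappa\big],\qquad \Delta=2\Psi\big(1+\sqrt{K/p}\big),$$
which covers $S$ with probability at least $1-p$.

For example, suppose that $\rho_j$ is known and that independent data give $|\hat q_j/q_j^\circ-1|\le e$ for all $j$. Use $q_j=\hat q_j/(1-e)$, assumed below one. Then $\kappa=(1-e)/(1+e)$ is admissible, and the additional error is at most $2eS$.

### 5.4 Exponents for violent offenses

Table 1 evaluates (1) at the arrest rates for all crimes reported by Fogliato et al. (2023, Table 1). It treats each average rate as a common probability. The value $\rho=1/2$ is illustrative.

**Table 1.** Arrest probabilities and exponents, for black / white offenders.

| Offense | $q$ | $\omega$ at $\rho=1$ | $\omega$ at $\rho=1/2$ |
|---|---|---|---|
| Sex offense | 0.05 / 0.05 | 0.05 / 0.05 | 0.04 / 0.04 |
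| Robbery | 0.09 / 0.17 | 0.10 / 0.20 | 0.08 / 0.16 |
| Aggravated assault | 0.25 / 0.34 | 0.33 / 0.52 | 0.26 / 0.39 |
| Simple assault | 0.18 / 0.22 | 0.22 / 0.28 | 0.17 / 0.22 |

In every case $S/N$ can be estimated consistently, and in none at the root-$N$ rate. At $N=10^6$ and $\rho=1$, the factor $N^{-\omega/2}$ ranges from about $0.03$ for aggravated assault to about $0.7$ for sex offenses. A root-$N$ guarantee for these offenses must therefore rest on further data or on assumptions about careers.

## 6. Limitations

The main behavioral assumption is that release has no effect. Custody of one person must also leave the careers of others unchanged. Proposition 1 allows arrest probabilities to vary across people, but does not allow them to react to earlier arrests.

The records must be linked correctly across arrests. NIBRS has no offender identifiers, so the histories would have to come from another source. We have not applied the method to data. The list in (2) also includes offenses averted by custody, which a victimization survey does not count. Cohort tuning avoids this difficulty.

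The lower bounds are worst-case statements. When custody is possible, they use the fact that the list does not reveal the order of offenses within a career. A complete dated list could carry more information. Finally, Theorem 1 leaves a logarithmic gap for unequal probabilities.

## 7. Discussion

Under A.1–A.3, per-offense arrest probabilities and linked records suffice to count offenders without a model of offending. The accuracy that can be guaranteed is governed by one exponent per offense, and equation (2) combines these exponents.

Two questions seem the most useful to pursue. One is how much the dates of unsolved offenses improve the rate under custody. The other is what can be estimated when release has a small but unknown effect on later offending.

## Appendix: Details and proofs

Throughout, $D$ is the closed disc with center $1-q$ and radius $q\sqrt\rho$. The positive constants $c,C$ may change from line to line.

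### I. The curve $\zeta$

**Lemma 1.**

*(i) The function $\zeta$ is holomorphic for $\operatorname{Re}s>-1$, and $\zeta(1)=0$. We have $|\zeta(s)|\le1$ for $\operatorname{Re}s\ge0$, and $\zeta(s)\in D$ for $\operatorname{Re}s\ge1/\omega$.*

*(ii) If $\omega<1$, then $\zeta$ maps the line $\operatorname{Re}s=0$ into the unit circle and the line $\operatorname{Re}s=1/\omega$ into $\partial D$. Moreover,*
$$\zeta'=b\,Q(\zeta),\qquad Q(x)=(x-e^{-2\lambda})(x-e^{2\lambda}),$$
*where $b=\lambda/\sinh2\lambda$, or $b=1/2$ if $\lambda=0$.*

*(iii) On the set $\varepsilon\le q\le1-\varepsilon$, $\varepsilon\le\rho\le1$, the function $\omega$ is Lipschitz and bounded away from zero. On the part where $\omega<1$, both $\lambda$ and $\lambda/\omega$ are bounded.*

*Proof.* If $\omega=1$, then $0\in D$ and (i) is immediate. Suppose that $\omega<1$. The map $W(x)=(1-x)/(1+x)$ sends the unit disc to the right half-plane, and $D$ to the disc with diameter $[v,u]$.

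For $\rho<1$, put $\gamma=\tanh\lambda=\sqrt{uv}$ and $\mu=\lambda/\omega$, so that $\tanh\mu=\sqrt{v/u}$. Consider the automorphism of the unit disc
$$B(x)=\frac{W(x)-\gamma}{W(x)+\gamma}=\frac{e^{-2\lambda}-x}{1-e^{-2\lambda}x}.$$
In the variable $W$, the set $|B|\le e^{-2\mu}$ is the disc with diameter $[\gamma\tanh\mu,\gamma\coth\mu]=[v,u]$. Also $W(\zeta(s))=\gamma\coth\lambda s$. Hence
$$D=\{|B|\le e^{-2\lambda/\omega}\},\qquad B(\zeta(s))=e^{-2\lambda s}.\tag{3}$$
This gives the mapping properties. For $\rho=1$ they follow from $W(\zeta(s))=1/s$, since $v=0$, $u=\omega$, and the disc with diameter $[0,u]$ is $\{\operatorname{Re}(1/W)\ge1/u\}\cup\{0\}$.

The differential equation follows by differentiating $\zeta(s)=\cosh2\lambda-\sinh2\lambda\,\coth(\lambda(s+1))$, or $\zeta(s)=1-2/(s+1)$ when $\lambda=0$.

For (iii), let $T(y)=\sum_{i\ge0}y^i/(2i+1)$ and $\bar u=\min(u,1)$. In all cases $\omega=\bar u\,T(\bar uv)/T(v/\bar u)$. On the stated compact set, $\bar u$ is bounded away from zero and $v/\bar u$ is bounded away from one. The claims follow. ∎

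### II. Proof of Theorem 1(a) and Proposition 1

We work under the assumptions of Proposition 1. Theorem 1(a) is the case $\kappa=1$.

**One offense.** Let $X_j(s)=1\{O_j=0\}+w_j(s)1\{O_j=1\}$ and $\kappa_j=q_j^\circ\rho_j^\circ/(q_j\rho_j)$. Then
$$\mathbb EX_j(s)=\kappa_j\zeta_j(s)+\beta_j,\qquad \beta_j=1-q_j^\circ-\kappa_j(1-q_j).$$
We have $\beta_j\ge0$ because $q_j^\circ\le q_j$ and $\kappa_j\le1$. We have $\beta_j\le1-\kappa_j$ because $\kappa_jq_j\le q_j^\circ$. Thus $|\mathbb EX_j(s)|\le1$ for $\operatorname{Re}s\ge0$.

If $\operatorname{Re}s\ge1/\omega_j$, Lemma 1 gives $|w_j(s)|^2\le1/\rho_j$. Therefore
$$\mathbb E|X_j(s)|^2\le1-q_j^\circ+q_j^\circ\rho_j^\circ/\rho_j\le1.\tag{4}$$

**One career.** All products below run over a fixed career, whose outcomes are independent by A.2. Subscripts restrict the class. Define
$$U_l(s)=\prod_{<l}1\{O_j=0\}\ \Big(\prod_{=l}X_j(s)-\prod_{=l}1\{O_j=0\}\Big)\ \prod_{>l}X_j(s).$$
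This equals $\prod_{j\in\text{record}}w_j(s)$ if the record is nonempty, has class $l$, and contains no custody. Otherwise it is zero. Giving an empty record weight zero, we can write
$$V=1\{\text{arrested}\}-\sum_lG_l,\qquad G_l=\int\delta_l^{\,\alpha_l-1-it}\,U_l\Big(\frac{1+it}{\alpha_l}\Big)H_{\alpha_l}(dt).$$
Only classes that meet the career contribute.

Let $F_l=\mathbb EU_l$. It is holomorphic and bounded by $2$ on $\operatorname{Re}s\ge0$. The sum of the $U_l$ telescopes, so
$$\sum_lF_l(1)=\prod_j\beta_j-\mathbb P(\text{not arrested}).$$

We use the Poisson formula for a strip (Stein and Weiss, 1971, Chapter V). If $F$ is bounded and continuous on $0\le\operatorname{Re}z\le1$ and holomorphic inside, then
$$F(\alpha)=\int F(1+it)\,H_\alpha(dt)+\int F(it)\,H_{1-\alpha}(dt).$$
Applying this to $F(z)=\delta_l^{\alpha_l-z}F_l(z/\alpha_l)$ at $\alpha=\alpha_l$ gives $|\mathbb EG_l-F_l(1)|\le2\delta_l^{\alpha_l}$.

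Next, $|U_l|\le\prod_{\ge l}|X_j|$, and every offense in this product has $\omega_j\ge\alpha_l$. By (4) and Minkowski's inequality, $\|G_l\|_2\le\delta_l^{\alpha_l-1}$. A nonempty record has exactly one class, and $V1\{\text{class }l\}=1\{\text{class }l\}-G_l$. Summing over the classes that meet the career, we obtain
$$\Big|\mathbb EV-\Big(1-\prod_j\beta_j\Big)\Big|\le2\sum_l\delta_l^{\alpha_l},\qquad \mathbb EV^2\le4\sum_l\delta_l^{2\alpha_l-2}.$$

**All careers.** Let $S^\circ$ be the sum of $1-\prod_j\beta_j$ over careers. Each term lies in $[\kappa,1]$, so $S^\circ\in[\kappa S,S]$.

Reveal the incidents one at a time, and consider the Doob martingale of each person's weight $V_i$. At each step at most $K$ of these martingales move. The Cauchy–Schwarz inequality and the orthogonality of increments give $\operatorname{Var}(\sum_iV_i)\le K\sum_i\operatorname{Var}(V_i)$. If $S_l$ careers meet class $l$, it follows that
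$$|\mathbb E\hat S-S^\circ|\le2\sum_lS_l\delta_l^{\alpha_l},\qquad \operatorname{Var}(\hat S)\le4K\sum_lS_l\delta_l^{2\alpha_l-2}.$$

Under list tuning, $S_j=1$, $\delta_j^{\omega_j}=\Psi\delta_j^2$ and $\delta_j^{2\omega_j-2}=\Psi^2\delta_j^2$, while $\sum_j\delta_j^2=1$ by (2). Under cohort tuning, $S_1\le n$ and $\delta=n^{-1/2}$. Substitution proves both claims. ∎

Since $\sqrt8<3$, this also proves the upper bound in Theorem 1(b). It gives the upper bound in Theorem 2 when $\omega=1$.

### III. The upper bound in Theorem 2

Let $\omega<1$ and $\sigma=1/\omega$. Constants in this part depend on $(q,\rho)$. Put $z(s)=\sqrt\rho\,w(s)$. By Lemma 1, $|z|=1$ on $\operatorname{Re}s=\sigma$. Also $z(1)<-1$. Define
$$h(s)=\frac{e^{(s-1)^2}}{s-1}\cdot\frac{(1-\zeta(s)^2)(1-z(s)^2)}{1-z(1)^2}.$$
In the strip $0\le\operatorname{Re}s\le\sigma$, its only pole is at $s=1$, with residue one. For $\tau\ge1$ and $r\ge1$, let
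$$g(r)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}w(s)^r\,e^{\tau(s-1)}h(s)\,ds.\tag{5}$$
Give weight $1-g(r)$ to a record with $r$ arrests and no custody, and weight $1$ to a record ending in custody. The factors $1-\zeta^2$ and $1-z^2$ vanish where the phases below degenerate. This produces the logarithmic gain.

**Lemma 2.** *Let $(y,x_0)$ be $(\zeta,0)$ or $(z,\sigma)$. For $\tau\ge1$ and integers $m\ge0$,*
$$\Big|\int y(x_0+it)^m\,e^{i\tau t}\,h(x_0+it)\,dt\Big|\le C\tau^{-1/2}\min\{1,(m+1)/\tau\}.$$

*Proof.* By Lemma 1(ii), $y'=a_0+a_1y+a_2y^2$ with real coefficients and $a_2>0$. On the line, write $y=e^{i\theta(t)}$. Then $\theta'=a_0e^{-i\theta}+a_1+a_2e^{i\theta}$. Since $\theta$ is real and nonconstant, $a_0=a_2$. Hence
$$\theta'=a_1+2a_2\cos\theta,\qquad \theta''=-2a_2\theta'\sin\theta.$$
As a solution of a scalar autonomous equation, $\theta$ is monotone. Its derivatives of each order are bounded.

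Because $1-y^2=-2iy\sin\theta$, we can write $h(x_0+it)=h_0(t)\sin\theta(t)$, where $h_0$ and its first two derivatives are $O(e^{-t^2/2})$. The phase of the integral is $\Phi(t)=\tau t+m\theta(t)$.

Suppose first that $m\sup|\theta'|\le\tau/2$. Then $|\Phi'|\ge\tau/2$ and $|\Phi''|+|\Phi'''|\le C\tau$. Two integrations by parts give the bound $C\tau^{-2}$, which suffices.

Otherwise $m\ge c\tau$, and we need the bound $C\tau^{-1/2}$. We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). Suppose that $|\Phi^{(k)}|\ge\Lambda$ on an interval, where either $k=2$, or $k=1$ and $\Phi'$ is monotone. Then on that interval
$$\Big|\int e^{i\Phi}a\Big|\le C\Lambda^{-1/k}\Big(\sup|a|+\int|a'|\Big).$$

Each interval $[t_0,t_0+1]$, with $t_0\in\mathbb Z$, splits into a bounded number of pieces on which $\cos\theta$ and $|\sin\theta|$ are monotone and $m|\theta'|-\tau/2$ does not change sign.

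- If $m|\theta'|\le\tau/2$ on a piece, the case $k=1$ bounds its contribution by $C\tau^{-1}e^{-t_0^2/4}$.
- If $m|\theta'|\ge\tau/2$, then $|\Phi''|\ge a_2\tau|\sin\theta|$. On the subinterval where $2^{-l-1}<|\sin\theta|\le2^{-l}$, the amplitude has supremum and variation at most $C2^{-l}e^{-t_0^2/4}$. The case $k=2$ bounds its contribution by $C2^{-l/2}\tau^{-1/2}e^{-t_0^2/4}$.

Summing over $l\ge0$ and $t_0$ completes the proof. ∎

Consider a career of length $m\ge1$. Let $G=g(r)$ if its record has $r\ge1$ arrests and no custody, and let $G=0$ otherwise. Its weight is $V=1\{\text{arrested}\}-G$, and
$$\mathbb EG=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}\{\zeta(s)^m-(1-q)^m\}\,e^{\tau(s-1)}h(s)\,ds.$$
Move the contour to $\operatorname{Re}s=0$. The residue at $s=1$ is $-(1-q)^m$, and the probability of arrest is $1-(1-q)^m$. Lemma 2, applied with exponents $m$ and $0$, gives
$$|\mathbb EV-1|\le Cm\,e^{-\tau}\tau^{-3/2}.$$
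Applying Lemma 2 to $z$ gives
$$\mathbb EG^2\le\max_{1\le r\le m}\rho^rg(r)^2\le Cm\,e^{2\tau(\sigma-1)}\tau^{-2}.$$
The careers have independent outcomes, and their lengths sum to $N$. Therefore
$$\mathcal R\le C\big(Ne^{-\tau}\tau^{-3/2}+\sqrt N\,e^{\tau(\sigma-1)}\tau^{-1}+\sqrt N\big).$$
For large $N$, take $\tau=(\omega/2)\log(N/\log N)$. The first two terms have order $N^{1-\omega/2}(\log N)^{-(3-\omega)/2}$, and the third is smaller. Bounded $N$ is absorbed in the constant. ∎

### IV. The lower bounds

Constants in this part depend only on $\varepsilon$.

**Lemma 3.** *If $q_j\le1-\varepsilon$ for all $j$, then $\mathcal R^2\ge\varepsilon^2\lfloor N/2\rfloor/4$.*

*Proof.* Arrange the offenses in fixed pairs, leaving at most one over. Independently for each pair, toss a fair coin to decide whether it forms one career or two. The coins remain independent given the data.

For each pair, the event that neither offense appears in a record has the same probability under both choices, and this probability is at least $\varepsilon^2$. On that event the coin is still fair. The expected posterior variance of $S$ is therefore at least the stated bound. ∎

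**Proposition 2.** *Let all offenses share $(q,\rho)$, with $\varepsilon\le q\le1-\varepsilon$ and $\rho\ge\varepsilon$. Suppose that $N\ge3$, and that either $\rho=1$ or $q(1-\rho)\ge N^{-1/2}$. Then*
$$\mathcal R\ge cN^{1-\omega/2}(\log N)^{-(3-\omega)/2}.$$

*Proof.* By Lemma 3, we may assume that $\omega<1$ and that $N$ is large. Let $\tau=(\omega/2)\log(N/\log N)$, rounded up to a multiple of $2\lambda$ if $\lambda>0$. By Lemma 1(iii),
$$\tau\asymp\log N,\qquad e^{-\tau}\asymp(N/\log N)^{-\omega/2},\qquad e^{-2\tau/\omega}\le\frac{\log N}{N}.$$

**Step 1: a function that is small on $D$.** Define
$$E(x)=B(x)^{\tau/(2\lambda)}\ \text{ if }\lambda>0,\qquad E(x)=\exp\Big(-\tau\frac{1+x}{1-x}\Big)\ \text{ if }\lambda=0.$$
By the proof of Lemma 1, $|E|\le1$ on the unit disc, $|E|\le e^{-\tau/\omega}$ inside $D$, and $E(0)=e^{-\tau}$. Differentiation gives $E'=-\tau E/(bQ)$.

If $\lambda=0$, then $Q(x)=(1-x)^2$. If $\lambda>0$, then on the unit circle and on $\partial D$, (3) gives
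$$|Q(x)|=e^{-2\lambda}|B(x)|\,|x-e^{2\lambda}|^2\ge c|1-x|^2.$$
Wherever this lower bound holds, $|E^{(i)}(x)|\le C\tau^i|E(x)|\,|1-x|^{-2i}$ for $i=0,1,2$.

Put $f=(1-x)^6E$ and $\tilde f=(1-x)^5E$. Their derivatives of order $i\le2$ are bounded by $C\tau^i$ on the unit disc and by $C\tau^ie^{-\tau/\omega}$ inside $D$. For $\lambda>0$ this uses the maximum principle. Define real coefficients by
$$f(x)=\sum_mf_mx^m,\qquad f(1-q+qx)=\sum_r\Delta_rx^r,\qquad q\tilde f(1-q+qx)=\sum_rT_rx^r.$$
Parseval's identity on the two discs yields
$$\sum_mf_m^2(1+m/\tau)^4\le C,\qquad \sum_r\rho^r(\Delta_r^2+T_r^2)(1+r/\tau)^4\le Ce^{-2\tau/\omega}.\tag{6}$$
By Cauchy–Schwarz, the first inequality implies
$$\sum_m|f_m|(1+m/\tau)\le C\sqrt\tau.\tag{7}$$
We have $\Delta_r=\sum_mf_m\mathbb P\{\mathrm{Bin}(m,q)=r\}$. The series with coefficients $T_r$ is the series with coefficients $\Delta_r$ divided by $1-x$. Since $f(1)=0$, it follows that
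$$\sum_{i>r}\Delta_i=-T_r,\qquad \sum_{m\ge1}f_m=-e^{-\tau}.\tag{8}$$

**Step 2: two populations.** Let $n=c_1N/\tau$, where $c_1>0$ is a small constant. The constants $C$ below do not depend on $c_1$. For each sign and each $m\ge1$, draw an independent Poisson number of careers of length $m$, with mean
$$\nu_m^\pm=n\Big\{\frac1{\tau(1+m/\tau)^3}+\frac{|f_m|\pm f_m}{\sqrt\tau}\Big\}.$$
By (7), their total length $M$ has mean at most $Cc_1N$. Their number is Poisson with mean at most $Cn$. By (8), the two mean numbers of careers differ by
$$\Gamma=2ne^{-\tau}/\sqrt\tau\ \asymp\ c_1N^{1-\omega/2}(\log N)^{-(3-\omega)/2}.$$

Call a record with its offense labels removed a *shape*. For $r\ge1$, let $p_r^\pm=\sum_m\nu_m^\pm\mathbb P\{\mathrm{Bin}(m,q)=r\}$. The counts of the shapes are independent Poisson variables, with means

- $\rho^rp_r^\pm$, for $r\ge1$ releases and no custody;
- $\rho^r(1-\rho)\sum_{i>r}p_i^\pm$, for $r\ge0$ releases followed by custody.

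The numbers $q\,\mathbb P\{\mathrm{Bin}(m,q)=r\}$, for $m\ge r$, form a negative binomial distribution with mean below $(r+1)/q$. Jensen's inequality, applied to the first term of $\nu_m^\pm$, therefore gives
$$p_r^\pm\ge cn\tau^{-1}(1+r/\tau)^{-3}.$$
Moreover, $p_r^+-p_r^-=2n\Delta_r/\sqrt\tau$.

The Kullback–Leibler divergence of $\mathrm{Poisson}(a)$ from $\mathrm{Poisson}(a')$ is at most $(a-a')^2/a'$. For custodial shapes, use (8) and $\sum_{i>r}p_i^-\ge p_{r+1}^-$. By (6), the divergence between the two laws of the shape counts is at most
$$Cn\sum_r\rho^r(\Delta_r^2+T_r^2)(1+r/\tau)^3\le Cne^{-2\tau/\omega}\le Cc_1.\tag{9}$$

**Step 3: exactly $N$ offenses.** If $M\le N/2$, add one career of length $N-M$, and assign all labels by a uniform random permutation. If $M>N/2$, which has probability at most $Cc_1$, use any fixed configuration. This defines two priors on configurations.

On the event $M\le N/2$, the labels in the data are uniformly distributed given the shapes. We claim that the shape of the added career can be approximately simulated from the other shapes, by a rule that does not depend on the sign.

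If $q(1-\rho)\ge N^{-1/2}$, simulate the record of an infinite career. This can be coupled to agree with the true shape unless the first $N-M$ offenses produce no custody. That event has probability at most $e^{-\sqrt N/2}$.

If $\rho=1$, the added shape is a $\mathrm{Bin}(N-M,q)$ count. Let $A$ be the total number of arrests in the other careers, and simulate $\mathrm{Bin}((N-\lfloor A/q\rfloor)_+,q)$. Binomial laws with $k$ and $k+1$ trials differ in total variation by at most their largest atom, which is at most $C/\sqrt{k+1}$. Hence laws with $k$ and $k'$ trials differ by at most $C|k-k'|/\sqrt{\max(k,k')}$. Since $A$ is $\mathrm{Bin}(M,q)$ given $M$,
$$\mathbb E|M-A/q|\le C\sqrt{\mathbb EM}\le C\sqrt{c_1N}.$$
The simulation error is thus at most $C\sqrt{c_1}+C/\sqrt N$.

Combine these bounds with (9) and Pinsker's inequality. For $c_1$ small and $N$ large, the laws of the data under the two priors differ by at most $1/4$ in total variation.

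**Step 4: testing.** Take $c_1$ small enough that also $\mathbb P(M>N/2)\le1/16$, and let $C_2$ be a large constant. If $\Gamma\le C_2\sqrt N$, Lemma 3 already gives $\mathcal R\ge c\Gamma$.

Otherwise, define the center of each prior as one plus its Poisson mean number of careers. The centers are $\Gamma$ apart. By Chebyshev's inequality, under either prior $S$ is within $\Gamma/4$ of the center with probability at least $7/8$.

Given any estimator, test between the priors by choosing the nearer center. The two error probabilities sum to at least $3/4$. Under one prior, the estimator therefore misses the center by at least $\Gamma/2$ with probability at least $3/8$. It then misses $S$ by at least $\Gamma/4$ with probability at least $1/4$. Hence $\mathcal R\ge\Gamma/8$. ∎

For fixed $(q,\rho)$, the condition of Proposition 2 holds for all large $N$. Together with Lemma 3, this completes the proof of Theorem 2.

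**Proof of the lower bound in Theorem 1(b).** By Lemma 3, we may assume that $N$ is large. Let $\eta=1/\log N$ and $\chi_j=q_j(1-\rho_j)$. Round $q_j$ up and $\chi_j$ down to multiples of $\eta$. This sorts the offenses into at most $C\eta^{-2}$ groups.

By (2), some group contributes at least $c\eta^2$ to the sum defining $\Psi$. Let this group have $N'$ offenses and rounded values $(\bar q,\bar\chi)$. Put $\bar\rho=1-\bar\chi/\bar q$ and $\bar\omega=\omega(\bar q,\bar\rho)$. Then $\varepsilon\le\bar q\le1-\varepsilon/2$ and $\bar\rho\ge\varepsilon$.

Lemma 1(iii) gives $|\omega_j-\bar\omega|\le C\eta$ within the group. Since $\sqrt N\le\Psi\le N$, we obtain
$$N'\ge c\eta^2\,\Psi^{2/(2-\bar\omega)}\ge c\eta^2\sqrt N.\tag{10}$$

Restrict attention to configurations in which every offense outside the group is a career by itself. The records of those careers can be simulated. The records of the group can be simulated from records generated with the common pair $(\bar q,\bar\rho)$. To do so, independently change each release for offense $j$ into custody, release or no arrest, with probabilities
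$$\frac{\chi_j-\bar\chi}{\bar q-\bar\chi},\qquad\frac{q_j-\chi_j}{\bar q-\bar\chi},\qquad\frac{\bar q-q_j}{\bar q-\bar\chi},$$
and cut each record at its first custody. The new outcomes have the required probabilities. Custody can only come earlier, so no unobserved part of a career is needed.

Thus $\mathcal R$ is at least the minimax error for $N'$ offenses with the common pair. Either $\bar\chi=0$, or $\bar\chi\ge\eta\ge N'^{-1/2}$ by (10). Proposition 2 therefore applies with $\varepsilon/2$, and (10) gives
$$\mathcal R\ge c\,N'^{\,1-\bar\omega/2}(\log N)^{-3/2}\ge c\,\Psi(\log N)^{-7/2}.\qquad∎$$
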